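\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{{\sf P}}
\def\eps{\varepsilon}
\def\smin{\sigma_{\min}}

\title{\Large\bf Gradient descent finds the global optimizer of a two layer neural network at the interpolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting $N$ real labels with a two-layer network that has $n$ hidden neurons and $d$ inputs. Counting parameters shows that $N$ can be at most about $nd$. We prove that gradient descent reaches this limit, with the sharp constant, in polynomial time. Fix $\eps>0$, let $n$ be at most polynomial in $d$, and let $N\le(1-\eps)(n-1)d$. Take arbitrary inputs, perturbed by noise of inverse polynomial size, and arbitrary bounded labels. Then, with high probability, gradient descent on all the weights converges linearly to zero loss at an inverse polynomial rate. Stochastic gradient descent does the same. The starting point is structured but does not depend on the data. The activation can be tanh, sigmoid, softplus, erf, Gaussian, GELU or SiLU, among others. Linear convergence, without the polynomial bound, persists for all $n$ and $d$ up to $N=(n-1)d$. For tanh we also give a polynomial time algorithm for that whole range. The main tool is a group of $k+1$ neurons whose outputs cancel to order $2k$ while $k$ of their gradients remain independent.
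\end{abstract}

\section{Introduction}

Training a two-layer neural network is NP-complete in the worst case \cite{BR}. Yet first-order methods routinely fit even random labels once the network has more parameters than there are samples \cite{ZBHRV}. A network with $n$ hidden neurons and $d$ inputs has about $nd$ parameters, so it cannot fit many more than $nd$ generic real labels. This value of the sample size $N$ is called the interpolation threshold. It is natural to ask whether training is tractable as soon as the count allows a solution, or whether an efficient algorithm needs extra parameters.

Boob and Lan \cite{BL} took up this question for smooth activations, inputs from a general continuous distribution, and $N\le nd$. They observed that a stationary point is globally optimal when the matrix $D$ of per-sample gradients has full column rank. They also proposed an algorithm designed to keep this rank at every finite iteration. They left convergence to a global optimizer open, and identified the missing ingredient as a lower bound on the smallest singular value of $D$ along the trajectory.

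Bounds of this kind have since been obtained for larger networks. Du et al.\ \cite{DZPS} proved global convergence for widths polynomial in $N$. Oymak and Soltanolkotabi \cite{OS20} reached $nd\gtrsim N^2$ for smooth activations and random inputs, and posed $nd\gtrsim N$ as a goal. For inputs uniform on a sphere, Daniely \cite{Dan} showed approximate memorization of random binary labels with nearly linearly many parameters. For the same inputs, Montanari and Zhong \cite{MZ} bounded $\smin(D)$ at random weights when $nd$ exceeds $N$ by logarithmic factors. They also asked whether the parameter count gives the true threshold, and whether gradient methods can find a network of that size. Bombari, Amani and Mondelli \cite{BAM} proved convergence for deep networks with nearly linearly many parameters, using well concentrated inputs and a specially designed initialization. For perturbed worst-case inputs, Ge, Wang and Zhao \cite{GWZ} treated networks with quadratic activation and a constant factor of overparametrization.

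Another line of work asks only whether an exact fit exists. Baum \cite{Baum} fitted binary labels with about $N/d$ threshold neurons, and Bubeck et al.\ \cite{BELM} fitted real labels with $4\lceil N/d\rceil$ ReLU neurons. The results closest to ours are those of Zhang et al.\ \cite{ZZHSL} and Madden and Thrampoulidis \cite{MT}. They show that $nd\ge 2N$ suffices for smooth activations and generic inputs, and \cite{ZZHSL} also studies a constrained training problem at that width. The factor $2$ comes from giving every neuron a copy of opposite sign. The same device is the usual way to make the initial output vanish in convergence proofs \cite{COB}.

In this paper we show that no constant factor has to be lost, either for existence or for computation, and that the inputs need not be isotropic or well concentrated.
\begin{itemize}
\item Let $N\le(1-\eps)(n-1)d$, with $\eps$ fixed and $n$ polynomial in $d$. Then plain gradient descent converges to a global optimizer at an inverse polynomial rate, with polynomially bounded weights (Theorem \ref{thm:main}). The inputs can be any perturbed worst-case points, in the sense of smoothed analysis \cite{ST}. The labels can be chosen after the inputs are seen. Theorem \ref{thm:sgd} gives the corresponding result for stochastic gradient descent.
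\item For all $n$, $d$ and $N\le(n-1)d$, and for almost all inputs, gradient descent converges linearly to a global optimizer, and $\smin(D)$ stays bounded away from zero (Corollary \ref{cor:all}). This is within one neuron of the range considered in \cite{BL}.
\item For the tanh activation, a direct method solves generic instances with $N\le(n-1)d$ in polynomial time in the bit model (Theorem \ref{thm:direct}).
\end{itemize}

These results have limits. Our networks have biases, unlike those of \cite{BL}. The initialization is structured, and we make no claim about independent Gaussian weights. Training takes place in the lazy regime of \cite{COB}, and we say nothing about generalization. The degree of the polynomial in Theorem \ref{thm:main} grows like $\eps^{-2}$. Nonsmooth activations such as ReLU are not covered.

The new ingredient is Lemma \ref{lem:template}, together with its use as an initialization. Its proof separates scales in the manner of Viro's patchworking \cite{Viro}. It gains two conditions per neuron, as does Sontag's univariate interpolation result for sigmoids \cite{Son}. The remaining tools are known, and we prove the versions that we need. The passage from a well conditioned $D$ to convergence follows \cite{COB,OS19}. Bounding a singular value through distances and polynomial anti-concentration follows \cite{RV,CW,BCPV}. Extracting polynomials from an activation by finite differences is classical \cite{Mha}.

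\section{Notation and Problem of Interest}

We write $[q]=\{1,\dots,q\}$, and $u[a]$ is the $a$-th coordinate of a vector $u$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For a matrix $A$ with $N$ columns, $\smin(A):=\min_{\|x\|=1}\|Ax\|$.

Given a smooth activation $h:\R\to\R$, applied coordinatewise, the network is
\[
\phi_p(u):=\theta_0+\theta^Th(Wu+b),\qquad p=(W,b,\theta,\theta_0)\in\R^{n\times d}\times\R^n\times\R^n\times\R .
\]
We regard $p$ as a vector with $n(d+2)+1$ entries. For data $(u^i,v^i)\in\R^d\times\R$, $i\in[N]$, the training problem is
\begin{equation}\label{problem}
\min_p\ f(p):=\frac1{2N}\sum_{i=1}^N\big(v^i-\phi_p(u^i)\big)^2 .
\end{equation}
If $N>n(d+2)+1$, the range of the smooth map $p\mapsto(\phi_p(u^i))_{i\in[N]}$ has measure zero. Hence, whatever the inputs, almost no label vector can be fitted exactly. This is the benchmark for our results.

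We call a random vector \emph{$K$-spread}, where $K\ge1$, if the conditional law of each coordinate given the others has a density bounded by $K$. For example, take any fixed point and add independent $\mathcal N(0,K^{-2})$ noise to each coordinate. In our quantitative results the inputs are independent and $K$-spread. They need not be identically distributed.

\section{The basic idea and the Algorithm}

Let $s(p)\in\R^N$ be the vector of residuals $v^i-\phi_p(u^i)$, and let $D(p)$ be the matrix whose $i$-th column is $\nabla_p\phi_p(u^i)$. Then
\[
\nabla f(p)=-\tfrac1N D(p)s(p).
\]
Suppose that $D$ is $L$-Lipschitz near a starting point $p_0$. It is well known that gradient descent converges to zero loss if
\begin{equation}\label{lazy}
L\,\|s(p_0)\|\ll\smin(D(p_0))^2 .
\end{equation}
Scaling up the output layer makes the labels negligible in \eqref{lazy}. So we need a network whose output is much smaller than the square of $\smin(D)$. Pairing each neuron with an opposite copy makes the output zero. But the two copies have proportional gradients, and the rank of $D$ drops to about $nd/2$.

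We replace the pair by a larger group that cancels only approximately. For $\pi=(a_j,\beta_j,\tau_j)_{j=0}^k$ define
\[
g_\pi(z):=\sum_{j=0}^k a_jh(\beta_j+\tau_jz),\qquad J_m(\pi):=g_\pi^{(m)}(0)=\sum_{j=0}^k a_j\tau_j^mh^{(m)}(\beta_j).
\]
We call $\pi$ a \emph{template of order $k$} if
\begin{itemize}
\item[\textbf{T1}] $J_m(\pi)=0$ for $1\le m\le 2k-1$;
\item[\textbf{T2}] the $k\times(k+1)$ matrix $\big(a_j\tau_j^{m-1}h^{(m)}(\beta_j)\big)_{m\in[k],\,0\le j\le k}$ has rank $k$.
\end{itemize}
Feed the template with $z=\delta\,\omega^Tu$, where $\omega$ is a unit vector and $\delta$ is small. By \textbf{T1}, its output is constant up to $O(\delta^{2k})$. By \textbf{T2}, its gradients contain the $kd$ features $(\omega^Tu)^mu$, $0\le m<k$, and the weakest of them has size $\delta^{k-1}$. Since $\delta^{2k}\ll(\delta^{k-1})^2$, condition \eqref{lazy} can hold although only one neuron out of $k+1$ is spent on cancellation.

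Algorithm \ref{alg} uses $G$ copies of a template, where $G(k+1)\le n$. After the initialization it is ordinary gradient descent on all the parameters, with a constant step size.

\begin{algorithm}[H]
\caption{Gradient descent from a template}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a template $\pi$ of order $k$, unit vectors $\omega_1,\dots,\omega_G\in\R^d$, and $\delta\in(0,1)$
\For{$\ell\in[G]$ and $j=0,\dots,k$}
\State give neuron $(\ell,j)$ the weight vector $\delta\tau_j\omega_\ell$, the bias $\beta_j$ and the output weight $\delta^{-2k}a_j$
\EndFor
\State set all parameters of the remaining neurons to $0$, and set $\theta_0\gets-\delta^{-2k}G\,g_\pi(0)$
\State call this point $p_0$, and set $\gamma\gets\delta^{4k+2}$
\For{$t=0,1,2,\dots$}
\State $p_{t+1}\gets p_t-N\gamma\nabla f(p_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses the \emph{feature matrix} $\Phi\in\R^{Gkd\times N}$, whose $i$-th column is
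\begin{equation}\label{Phi}
\big((\omega_\ell^Tu^i)^m\,u^i\big)_{\ell\in[G],\ 0\le m<k}.
\end{equation}

\section{One spare neuron in each group is enough}

We say that $h\in C^\infty(\R)$ satisfies condition \textbf{C2} if for every $k\ge1$ there is a point $x_k$ such that
\[
h^{(2k+1)}(x_k)=0\qquad\text{and}\qquad h^{(k+1)}(x_k)\,h^{(2k)}(x_k)\,h^{(2k+2)}(x_k)\ne0 .
\]
It takes the place of condition C1 of \cite{BL}. It is preserved by invertible affine changes of the argument or the value of $h$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:act}
Condition \textbf{C2} holds for $\tanh x$, the sigmoid $1/(1+e^{-x})$, softplus $\ln(1+e^x)$, $\operatorname{erf}x$, the Gaussian $e^{-x^2}$, $\arctan x$, GELU $\frac x2(1+\operatorname{erf}(x/\sqrt2))$ and SiLU $x/(1+e^{-x})$.
\end{lemma}

This covers every activation listed in \cite{BL} except the two Elliot functions, which are not twice differentiable. We first show that templates exist. Each new neuron is much steeper than the previous ones. Its output weight cancels one more derivative, and its bias cancels another.

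\begin{lemma}\label{lem:template}
If $h$ satisfies \textbf{C2}, then it has a template of every order $k\ge1$.
\end{lemma}

\begin{proof}
We use induction on $k$, and carry along the following additional property.
\begin{itemize}
\item[\textbf{T3}] $J_{2k}(\pi)\ne0$, and the map $(J_1,\dots,J_{2k-1})$ has a surjective derivative at $\pi$.
\end{itemize}
Since $h''(x_1)\neq0$, there is $\beta$ near $x_1$ with $h'(\beta)h''(\beta)\ne0$. For $k=1$ take $g_\pi(z)=h(\beta+z)+h(\beta-z)$. Then $J_1=0$, $J_2=2h''(\beta)$ and $\partial J_1/\partial a_0=h'(\beta)$. The matrix in \textbf{T2} is $(h'(\beta),h'(\beta))$. So all three properties hold.

Now let $\pi^*$ satisfy \textbf{T1}--\textbf{T3} for some $k$. For $\pi$ near $\pi^*$ and small $\zeta\ne0$, consider
\[
\tilde g(z)=g_\pi(z)+\alpha\zeta^{2k}h(\beta+z/\zeta).
\]
The derivatives of $\tilde g$ of orders $1,\dots,2k+1$ vanish at $0$ exactly when
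\begin{equation}\label{system}
\begin{aligned}
J_m(\pi)+\alpha\zeta^{2k-m}h^{(m)}(\beta)&=0,\qquad 1\le m\le 2k-1,\\
J_{2k}(\pi)+\alpha h^{(2k)}(\beta)&=0,\\
\zeta J_{2k+1}(\pi)+\alpha h^{(2k+1)}(\beta)&=0 .
\end{aligned}
\end{equation}
The left sides are smooth in $(\pi,\alpha,\beta,\zeta)$, including at $\zeta=0$. At $\zeta=0$ the system has the solution
\[
\pi=\pi^*,\qquad \beta=x_k,\qquad \alpha=\alpha^*:=-J_{2k}(\pi^*)/h^{(2k)}(x_k)\ne0 .
\]
At this solution its derivative with respect to $(\pi,\alpha,\beta)$ is
\[
\begin{bmatrix}
\partial_\pi(J_1,\dots,J_{2k-1})&0&0\\
\partial_\pi J_{2k}&h^{(2k)}(x_k)&0\\
0&0&\alpha^*h^{(2k+2)}(x_k)
\end{bmatrix},
\]
which is surjective by \textbf{T3} and \textbf{C2}. By the implicit function theorem, \eqref{system} has solutions for all small $\zeta$. They tend to $(\pi^*,\alpha^*,x_k)$ as $\zeta\to0$, and the derivative at them remains surjective. For small $\zeta\neq0$ this gives \textbf{T1} for $\tilde g$ at order $k+1$. It also gives the surjectivity in \textbf{T3}, because the left sides of \eqref{system} are fixed nonzero multiples of the derivatives $\tilde g^{(m)}(0)$. Moreover
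\[
\zeta^2\tilde g^{(2k+2)}(0)=\zeta^2J_{2k+2}(\pi)+\alpha h^{(2k+2)}(\beta)\ \longrightarrow\ \alpha^*h^{(2k+2)}(x_k)\ne0,
\]
which gives the rest of \textbf{T3}.

It remains to check \textbf{T2}, where the matrix now has $k+1$ rows. The column of the new neuron, divided by $\alpha\zeta^k$, is $(\zeta^{k+1-m}h^{(m)}(\beta))_{m\in[k+1]}$. It tends to $(0,\dots,0,h^{(k+1)}(x_k))^T$, which is nonzero. The old columns converge too, and in the limit their first $k$ rows have rank $k$. So the limiting matrix has rank $k+1$, and the same holds for small $\zeta$.
\end{proof}

From now on we fix one template for each $h$ and $k$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $h$ and $k$. The next lemma establishes \eqref{lazy}.

\begin{lemma}\label{lem:local}
There is a constant $c_0\in(0,1)$ with the following property. Let $R\ge1$, and suppose that $\|u^i\|\le R$ and $|v^i|\le R$ for all $i$. Let $0<\mu\le\min\{1,\smin(\Phi)\}$, $0<\eta\le1$ and
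\begin{equation}\label{delta}
0<\delta\le\frac{c_0\,\eta\,\mu}{R^{k+1}\sqrt{nN}} .
\end{equation}
Then there are numbers $\sigma,B,L>0$ with $\delta^{-k}\le\sigma\le B\le\frac12\delta^{-2k-1}$ such that $\rho:=\sigma/L\le1$ and the following hold.
\begin{itemize}
\item[(a)] On the ball $\|p-p_0\|\le\rho$, the map $D$ is $L$-Lipschitz, $\|D(p)\|\le B$ and $\smin(D(p))\ge\sigma$.
\item[(b)] $\|s(p_0)\|\le\eta\sigma\rho/24$ and $f(p_0)\le Cn^2R^{4k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $S=R^{k+1}\sqrt{nN}$, and note that $\delta R\le1$. By \textbf{T1}, $|g_\pi(z)-g_\pi(0)|\le C|z|^{2k}$ for $|z|\le1$. Hence $|\phi_{p_0}(u^i)|\le CGR^{2k}$, and
\begin{equation}\label{s0}
\|s(p_0)\|\le Cn\sqrt N R^{2k}.
\end{equation}
This gives the bound on $f(p_0)$.

Next we bound $\smin(D(p_0))$. The $j$-th column of the matrix in \textbf{T2} lists the derivatives of orders $0,\dots,k-1$ of $z\mapsto a_jh'(\beta_j+\tau_jz)$ at $0$. So for each $0\le m<k$ there are numbers $\lambda_{mj}$ such that
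\[
\sum_{j=0}^k\lambda_{mj}\,a_jh'(\beta_j+\tau_jz)=z^m+e_m(z),\qquad |e_m(z)|\le C|z|^k\ \text{ for }|z|\le1 .
\]
Let $y=(y_{\ell m})\in\R^{Gkd}$ be a unit vector, with blocks $y_{\ell m}\in\R^d$. Let $\Delta$ be the direction in parameter space that moves the weight vector of neuron $(\ell,j)$ by $\sum_m\delta^{k-1-m}\lambda_{mj}y_{\ell m}$ and moves nothing else. Then $\|\Delta\|\le C$, and
\[
\nabla_p\phi_{p_0}(u)^T\Delta=\delta^{-k-1}\sum_{\ell,m}\Big[(\omega_\ell^Tu)^m+\delta^{-m}e_m(\delta\omega_\ell^Tu)\Big]\,y_{\ell m}^Tu .
\]
Since $m<k$, we have $|\delta^{-m}e_m(\delta\omega_\ell^Tu^i)|\le C\delta R^k$. Therefore $D(p_0)^T\Delta=\delta^{-k-1}(\Phi^Ty+e)$, where $\|e\|\le C\delta S\le\mu/2$ if $c_0$ is small. Given a unit vector $x\in\R^N$, choose $y=\Phi x/\|\Phi x\|$. Then
\[
C\|D(p_0)x\|\ge x^TD(p_0)^T\Delta\ge\delta^{-k-1}\big(\|\Phi x\|-\mu/2\big)\ge\delta^{-k-1}\mu/2 .
\]
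So $\smin(D(p_0))\ge2\sigma$, where $\sigma:=c\mu\delta^{-k-1}$ and $c\le1$.

Now let $\|p-p_0\|\le1/R$. The arguments of $h$ at all data points are bounded by $C$, and the output weights are bounded by $C\delta^{-2k}$. Hence $\|\nabla_p\phi_p(u^i)\|\le C\sqrt nR\delta^{-2k}$. The Hessian of $p\mapsto\phi_p(u^i)$ is block diagonal, with one block per neuron, so its norm is at most $CR^2\delta^{-2k}$. Thus on this ball $\|D\|\le B$ and $D$ is $L$-Lipschitz, where
\[
B:=C\sqrt{nN}R\,\delta^{-2k},\qquad L:=C\sqrt NR^2\delta^{-2k},\qquad C\ge1 .
\]
We have $\rho=\sigma/L\le\delta^{k-1}/R^2\le1/R$. On the ball of radius $\rho$ we get $\smin(D)\ge2\sigma-L\rho=\sigma$. This proves (a), and also $\sigma\le B$. Finally, \eqref{s0} and \eqref{delta} give
\[
\frac{\|s(p_0)\|}{\sigma\rho}=\frac{L\|s(p_0)\|}{\sigma^2}\le C\Big(\frac{S\delta}{\mu}\Big)^2\le Cc_0^2\eta^2 .
\]
For small $c_0$ this proves (b), and \eqref{delta} also yields $\sigma\ge\delta^{-k}$ and $B\le\frac12\delta^{-2k-1}$.
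\end{proof}

It remains to bound $\smin(\Phi)$. The rows of $\Phi$ are polynomials of the inputs, so we begin with an elementary anti-concentration inequality.

\begin{lemma}\label{lem:anti}
Let $u\in\R^d$ be $K$-spread. Let $Q$ be a polynomial of degree at most $k$ in which some nonconstant monomial has a coefficient of absolute value at least $\nu>0$. Then for $R\ge1$ and $0<\lambda\le1$,
\[
\Pr\Big\{\|u\|\le R,\ \ |Q(u)|<\frac\nu2\Big(\frac{\lambda}{3k\sqrt dR}\Big)^k\Big\}\le2k^3K\lambda .
\]
\end{lemma}

\begin{proof}
Write $Q=\sum_\alpha c_\alpha u^\alpha$ and put $M=3k\sqrt dR$. Choose a multi-index $\alpha\ne0$ that maximizes $|c_\alpha|M^{|\alpha|}$. Then $|c_\alpha|\ge\nu M^{-k}$. If $\|u\|\le R$, then $k\|u\|_1/M\le1/3$, and
\[
\Big|\frac{\partial^\alpha Q(u)}{\alpha!}-c_\alpha\Big|\le\sum_{\xi\ne0}\binom{\alpha+\xi}{\xi}|c_{\alpha+\xi}|\,|u^\xi|\le|c_\alpha|\sum_{j\ge1}\Big(\frac{k\|u\|_1}M\Big)^j\le\frac{|c_\alpha|}2 .
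\]
Fix a chain $Q_0=Q,Q_1,\dots,Q_{|\alpha|}=\partial^\alpha Q$ in which each polynomial is a partial derivative of the previous one. On the event in the statement, $|Q_0(u)|<\lambda^{|\alpha|}|Q_{|\alpha|}(u)|$. So $|Q_{j-1}(u)|<\lambda|Q_j(u)|$ for some $j$.

Fix $j$, and condition on all coordinates except the one differentiated at step $j$. The last inequality then reads $|P(x)|<\lambda|P'(x)|$ for a univariate polynomial $P$ of degree at most $k$. It cannot hold if $P$ is constant. Otherwise $P'/P$ is the sum of $1/(x-r)$ over the complex roots $r$, so $x$ must lie within $k\lambda$ of a root. Such real $x$ form a set of length at most $2k^2\lambda$, which has conditional probability at most $2k^2K\lambda$. Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:Phi}
Let $u^1,\dots,u^N$ be independent and $K$-spread, and let $R\ge1$ and $0<\eta<1$. Let $q<k$ be an integer. Suppose that either $G=1$ and $q=0$, or
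\begin{equation}\label{coherence}
q\ge2\qquad\text{and}\qquad G\,|\omega_\ell^T\omega_{\ell'}|^{q-1}\le\frac1{2k}\quad\text{for all }\ell\ne\ell' .
\end{equation}
If $N\le G(k-q)d$, then with probability at least $1-\eta$, either $\max_i\|u^i\|>R$ or
\begin{equation}\label{mu}
\smin(\Phi)\ge\mu:=\frac1{4k\sqrt N}\Big(\frac{\eta}{6k^4KNdR}\Big)^k .
\end{equation}
\end{lemma}

\begin{proof}
Keep only the $G(k-q)d$ rows of $\Phi$ with $m\ge q$. This can only decrease $\smin$. For a unit vector $y=(y_{\ell m})$ indexed by these rows, put
\[
Q_y(u)=\sum_{\ell\in[G]}\ \sum_{m=q}^{k-1}(\omega_\ell^Tu)^m\,y_{\ell m}^Tu .
\]
We claim that $Q_y$ has a coefficient of absolute value at least $\nu:=1/(2kd^{k/2})$.

Choose $m$ with $\sum_\ell\|y_{\ell m}\|^2\ge1/k$. The part of $Q_y$ of degree $m+1$ is given by the symmetric tensor $T=\sum_\ell T_\ell$, where $T_\ell$ is the symmetrization of $\omega_\ell^{\otimes m}\otimes y_{\ell m}$. Writing $r=\omega_\ell^T\omega_{\ell'}$, we have
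\[
(m+1)\langle T_\ell,T_{\ell'}\rangle=r^m\,y_{\ell m}^Ty_{\ell'm}+m\,r^{m-1}(\omega_\ell^Ty_{\ell'm})(\omega_{\ell'}^Ty_{\ell m}).
\]
Hence $\langle T_\ell,T_\ell\rangle\ge\|y_{\ell m}\|^2/k$. For $\ell\ne\ell'$, condition \eqref{coherence} gives $|\langle T_\ell,T_{\ell'}\rangle|\le\|y_{\ell m}\|\|y_{\ell'm}\|/(2kG)$. It follows that
\[
\langle T,T\rangle\ge\frac1{2k}\sum_\ell\|y_{\ell m}\|^2\ge\frac1{2k^2}.
\]
The tensor $T$ has at most $d^k$ entries, so one of them has absolute value at least $\nu$. The corresponding coefficient of $Q_y$ is a positive integer multiple of that entry. This proves the claim.

Now fix $i$ and condition on the other inputs. There are at least $N$ rows, so we can choose a unit vector $y$ orthogonal to the other $N-1$ columns. The distance from column $i$ to the span of the others is at least $|Q_y(u^i)|$. Apply Lemma \ref{lem:anti} with $\lambda=\eta/(2k^3KN)$ and take a union bound over $i$. With probability at least $1-\eta$, either some $\|u^i\|>R$, or all $N$ distances are at least $\sqrt N\mu$. In the second case \eqref{mu} holds, because every unit vector in $\R^N$ has a coordinate of absolute value at least $N^{-1/2}$.
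\end{proof}

\begin{remark}
The matrix $\Phi$ depends neither on the labels nor on the iterates, and Lemma \ref{lem:local}(a) holds on a whole ball. So the dependence of the iterates on the data, a difficulty discussed in \cite{BL}, plays no role here.
\end{remark}

\section{Convergence results}

Throughout this section $h$ satisfies \textbf{C2}. The results on gradient methods count iterations in exact arithmetic. We start with a deterministic statement.

\begin{theorem}\label{thm:gd}
Assume the hypotheses of Lemma \ref{lem:local} with $\eta=1$. Then the iterates of Algorithm \ref{alg} satisfy, for all $t\ge0$,
\[
\|p_t-p_0\|\le1,\qquad\smin(D(p_t))\ge\delta^{-k},\qquad f(p_t)\le Cn^2R^{4k}\big(1-\delta^{2k+2}\big)^t .
\]
They converge to a global optimizer of \eqref{problem}, at which $f=0$.
\end{theorem}

\begin{proof}
Write $s_t=s(p_t)$. On the ball of Lemma \ref{lem:local} we have
\[
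L\|s(p)\|\le L\|s_0\|+LB\rho\le\sigma^2+B\sigma\le2B^2 .
\]
Suppose that $p$ and $p+\Delta$ lie in this ball. Then $s(p+\Delta)=s(p)-\bar D^T\Delta$, where $\bar D$ is the average of $D$ over the segment between them. Since $\|\bar D\|\le B$ and $\|\bar D-D(p)\|\le L\|\Delta\|/2$, we obtain
\begin{equation}\label{descent}
\|s(p+\Delta)\|^2\le\|s(p)\|^2-2\Delta^TD(p)s(p)+3B^2\|\Delta\|^2 .
\end{equation}

We show by induction that
\begin{equation}\label{path}
\sum_{j<t}\|p_{j+1}-p_j\|\le\frac2\sigma\big(\|s_0\|-\|s_t\|\big).
\end{equation}
Assume \eqref{path} for some $t$. Then $\|s_t\|\le\|s_0\|$ and $\|p_t-p_0\|\le\rho/12$. If $s_t=0$ the iterates no longer move, so assume $s_t\neq0$. The next step is $\gamma r_t$, where $r_t=D(p_t)s_t$ and $\gamma=\delta^{4k+2}\le1/(4B^2)$. Its length is at most $\|s_0\|/B\le\rho/24$, so \eqref{descent} applies. Together with $\|r_t\|\ge\sigma\|s_t\|$, it gives
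\begin{equation}\label{onestep}
\|s_{t+1}\|^2\le\|s_t\|^2-\gamma\|r_t\|^2\le(1-\gamma\sigma^2)\|s_t\|^2 .
\end{equation}
By the first inequality in \eqref{onestep},
\[
\|s_{t+1}\|\le\|s_t\|-\frac{\gamma\|r_t\|^2}{2\|s_t\|}\le\|s_t\|-\frac\sigma2\|p_{t+1}-p_t\| ,
\]
which proves \eqref{path} for $t+1$. Thus the path has finite length and stays in the ball. The remaining claims follow from \eqref{onestep}, since $\gamma\sigma^2\ge\delta^{2k+2}$.
\end{proof}

A single group already covers the range of \cite{BL}, up to one neuron.

\begin{corollary}\label{cor:all}
Let $n\ge2$ and $N\le(n-1)d$, and let the inputs have any joint Lebesgue density. Take $G=1$, $k=n-1$ and $\omega_1=(1,0,\dots,0)^T$. Then almost surely, for every label vector and every sufficiently small $\delta$, Algorithm \ref{alg} converges linearly to a global optimizer with zero loss, and $\inf_t\smin(D(p_t))>0$.
\end{corollary}

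\begin{proof}
The rows of $\Phi$ are the values of $(n-1)d\ge N$ distinct monomials $u[1]^mu[a]$. These functions are linearly independent, so some $N\times N$ minor of $\Phi$ is a nonzero polynomial of the inputs. Hence $\smin(\Phi)>0$ almost surely, and Theorem \ref{thm:gd} applies.
\end{proof}

To obtain a polynomial rate we use many groups of bounded size. This is our main result.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and $\kappa\ge1$. There is a constant $C_*=C_*(h,\eps,\kappa)$ with the following property. Let $2\le n\le d^\kappa$ and
\[
N\le(1-\eps)(n-1)d .
\]
Let $K,R\ge1$ and $0<\eta<1$, and put $\Xi=2NndKR/\eta$. Then the input of Algorithm \ref{alg} can be chosen, as a function of these numbers alone, so that the following holds for all independent $K$-spread inputs. With probability at least $1-\eta-\Pr\{\max_i\|u^i\|>R\}$, simultaneously for all labels in $[-R,R]$, the iterates converge to a global optimizer of \eqref{problem} and satisfy
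\[
\|p_t\|\le\Xi^{C_*},\qquad f(p_t)\le\Xi^{C_*}\exp\big(-t/\Xi^{C_*}\big)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $n_0$ be a large constant depending on $\eps$ and $\kappa$. If $n<n_0$, take $G=1$, $k=n-1$, $q=0$ and any unit vector $\omega_1$.

If $n\ge n_0$, take
\[
q=\lceil3\kappa\rceil+2,\qquad k=\lceil2(q+1)/\eps\rceil,\qquad G=\lfloor n/(k+1)\rfloor .
\]
Then $k-q\ge(1-\eps/2)(k+1)$ and $G(k+1)\ge n-k\ge(1-\eps/2)n$. So $G(k-q)\ge(1-\eps)n$. In this case $d\ge n_0^{1/\kappa}$ is large. Draw $\omega_1,\dots,\omega_G$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, all their pairwise inner products are at most $d^{-1/3}$ in absolute value, except with probability $d^{2\kappa}\exp(-d^{1/3}/2)<1/2$. Fix vectors with this property. They satisfy \eqref{coherence}, because $Gd^{-(q-1)/3}\le d^{-1/3}\le1/(2k)$.

In both cases $N\le G(k-q)d$, and $k$ is bounded in terms of $\eps$ and $\kappa$. By Lemma \ref{lem:Phi}, with the stated probability all inputs have norm at most $R$ and \eqref{mu} holds. This event does not involve the labels. Let $\delta$ be the right side of \eqref{delta}, with $\mu$ from \eqref{mu}. Then $\delta\ge c\,\Xi^{-2k-2}$ and $\|p_0\|\le Cn\delta^{-2k}$. The result now follows from Theorem \ref{thm:gd}.
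\end{proof}

\begin{remark}
When $n$ and $d$ are large, Theorem \ref{thm:main} allows a fraction $1-\eps-o(1)$ of the number $n(d+2)+1$, beyond which exact fitting is impossible. The number of iterations needed to reach loss $e^{-\ell}$, for $\ell\ge1$, is at most $C\,\Xi^{O(k^2)}\ell$, and $k=O(\kappa/\eps)$ for large $n$. For a fixed width $n$, the first case of the proof gives a polynomial bound for all $N\le(n-1)d$.
\end{remark}

The same starting point works when each step uses a single sample. The proof is in the appendix.

\begin{theorem}\label{thm:sgd}
Assume the hypotheses of Lemma \ref{lem:local}. Starting from $p_0$, let
\[
p_{t+1}=p_t+N\gamma\,\big(v^{i_t}-\phi_{p_t}(u^{i_t})\big)\nabla_p\phi_{p_t}(u^{i_t}),\qquad\gamma=\delta^{6k+6},
\]
where the $i_t$ are independent and uniform on $[N]$. Then there is an event $\mathcal E$ of probability at least $1-\eta$ such that
\[
\E\big[f(p_t)\mathbf 1_{\mathcal E}\big]\le Cn^2R^{4k}\big(1-\delta^{4k+6}\big)^t\qquad\text{for all }t\ge0 .
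\]
In particular, the rate is inverse polynomial in the setting of Theorem \ref{thm:main}.
\end{theorem}

Finally we show that the slack $\eps$ and the condition $n\le d^\kappa$ are not needed for tractability itself. Here we count bit operations, and for definiteness we take $h=\tanh$.

\begin{theorem}\label{thm:direct}
Let $h=\tanh$, $n\ge3$ and $I=\{0,\dots,n-1\}\setminus\{n-2\}$. Suppose that the data are rational and that the $N$ vectors $(u^i[1]^mu^i)_{m\in I}\in\R^{(n-1)d}$ are linearly independent. Then a deterministic algorithm finds a rational $p$ with $f(p)\le2^{-\ell}$, in time polynomial in $n$, $\ell$ and the bit length of the data.

If $N\le(n-1)d$ and the coordinates of the inputs are independent, each uniform on some set of $M_0$ rationals, then the hypothesis fails with probability at most $Nn/M_0$.
\end{theorem}

\begin{proof}
As in Corollary \ref{cor:all}, some $N\times N$ minor is a nonzero polynomial of the inputs. Its degree is at most $Nn$, so the last claim follows from the Schwartz--Zippel lemma.

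Put $r=n-1$ and let $\beta$ be the smallest zero of $h^{(r)}$. By the proof of Lemma \ref{lem:act}, and since $h'>0$, we have $h^{(m+1)}(\beta)\ne0$ for all $m\in I$. Use Gaussian elimination to find rational vectors $y_m\in\R^d$ with
\[
\sum_{m\in I}u^i[1]^m\,y_m^Tu^i=v^i,\qquad i\in[N].
\]
With $e_1$ the first coordinate vector, define
\[
w(x,\zeta)=xe_1+\zeta\sum_{m\in I}\frac{m!\,x^{r-m}}{h^{(m+1)}(\beta)}\,y_m,\qquad F_i(x,\zeta)=\frac1{r!}\,\partial_x^r\,h\big(\beta+w(x,\zeta)^Tu^i\big).
\]
Then $F_i(0,0)=h^{(r)}(\beta)u^i[1]^r/r!=0$. Expanding $h'(\beta+xu^i[1])$ in powers of $x$ gives $\partial_\zeta F_i(0,0)=v^i$. For small $\zeta>0$ consider the network with $r+1=n$ neurons
\[
\phi(u)=\frac1{r!\,\zeta^{2r+1}}\sum_{j=0}^r(-1)^{r-j}\binom rj\,h\big(\beta+w(j\zeta^2,\zeta)^Tu\big).
\]
By the mean value theorem for finite differences, $\phi(u^i)=F_i(\xi_i,\zeta)/\zeta$ for some $\xi_i\in[0,r\zeta^2]$.

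Choose $M\ge1$ so that $|w(x,\zeta)^Tu^i|\le1$ for all $i$ and all complex $x,\zeta$ of modulus at most $1/M$. On the strip $|\operatorname{Im}z|\le1$, $\tanh$ is holomorphic and bounded by $2$. Cauchy's estimate gives $|F_i|\le2(2M)^r$ for $|x|\le1/(2M)$ and $|\zeta|\le1/M$. For $0<\zeta\le1/(2rM)$, the Schwarz lemma in $x$ and Cauchy's estimate in $\zeta$ then give
\[
|F_i(\xi_i,\zeta)-F_i(0,\zeta)|\le4(2M)^{r+1}r\zeta^2,\qquad|F_i(0,\zeta)-\zeta v^i|\le(2M)^{r+2}\zeta^2 .
\]
Hence $|\phi(u^i)-v^i|\le(4r+1)(2M)^{r+2}\zeta$. Let $\zeta$ be the largest power of $1/2$ that makes this at most $2^{-\ell-1}$.

It remains to bound the sizes of the numbers. We have $h^{(m)}=P_m(\tanh)$, where $P_0(X)=X$ and $P_{m+1}=(1-X^2)P_m'$. So $P_m$ is an integer polynomial of degree $m+1$ with coefficients of polynomial bit length, and $\tanh\beta$ is a root of $P_r$. We use Liouville's inequality \cite[Section 3.5]{Wal} in the following form. Suppose that nonzero integer polynomials $P$ and $Q$ have degree at most $e$ and coefficients at most $H$ in absolute value, and that $P(z)=0\neq Q(z)$. Then $|Q(z)|\ge(2eH)^{-O(e)}$. It follows that $|h^{(m+1)}(\beta)|\ge2^{-\mathrm{poly}(n)}$ for $m\in I$. The case $m=0$ bounds $1-\tanh^2\beta$ from below, so $|\beta|\le\mathrm{poly}(n)$.

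Thus $\log M$ and $\log(1/\zeta)$ can be taken polynomial, and all weights of $\phi$ are at most $2^{\mathrm{poly}}$ in absolute value. Approximating them to polynomially many bits therefore changes each output by at most $2^{-\ell-1}$. This takes polynomial time, since real roots of integer polynomials \cite{BPR} and logarithms can be approximated to that accuracy in polynomial time.
\end{proof}

Several questions remain. We do not know how close to the threshold gradient descent can get from independent Gaussian weights. We also do not know whether its iteration count can be made polynomial in $1/\eps$. Our construction relies on high derivatives of the activation, so an efficient algorithm at the threshold for ReLU networks would need a different idea.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:act}}

For each listed activation and each $m\ge2$, the function $h^{(m)}$ tends to $0$ at $\pm\infty$. Let $Z_m$ be the number of its distinct real zeros. We verify below that
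\begin{equation}\label{count}
h^{(m)}\text{ has at most }Z_2+m-2\text{ real zeros, counted with multiplicity.}
\end{equation}
Assume this for now. Apply Rolle's theorem to each of the $Z_m+1$ intervals into which the zeros of $h^{(m)}$ divide the line. We find that $Z_{m+1}\ge Z_m+1$, and that $h^{(m+1)}$ has a zero to the left of all zeros of $h^{(m)}$. So $Z_m\ge Z_2+m-2$, and by \eqref{count} all these zeros are simple. Consequently, if $\beta$ is the smallest zero of $h^{(r)}$, then $h^{(m)}(\beta)\ne0$ for $2\le m<r$ and for $m=r+1$. Taking $r=2k+1$ gives \textbf{C2}, because $2\le k+1\le2k$.

We now check \eqref{count}.
\begin{itemize}
\item For $\tanh$, $Z_2=1$, and $h^{(m)}$ is $1-\tanh^2x$ times a polynomial of degree $m-1$ in $\tanh x$. The sigmoid is an affine transform of $\tanh$. Softplus has the sigmoid as its derivative, and $Z_2=0$.
\item For erf and arctan, $Z_2=1$, and $h^{(m)}$ is a positive function times a polynomial of degree $m-1$.
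\item For the Gaussian and GELU, $Z_2=2$, and $h^{(m)}$ is a positive function times a polynomial of degree $m$.
\item For SiLU, let $\psi$ be the sigmoid, so that $h^{(m)}=x\psi^{(m)}+m\psi^{(m-1)}$. Here $h''=\psi'(x)(2-x\tanh(x/2))$, so $Z_2=2$. By the sigmoid case, $\psi^{(m-1)}$ is a constant times $e^x(1+e^x)^{-m}\prod_{i=1}^{m-2}(e^x-r_i)$, with distinct $r_i>0$. Hence
\[
\frac{h^{(m)}(x)}{x\psi^{(m-1)}(x)}=\frac mx+1-m\psi(x)+\sum_{i=1}^{m-2}\frac{e^x}{e^x-r_i}.
\]
The right side has a negative derivative away from its poles. So each of the intervals into which the poles divide the line contains at most one zero, and that zero is simple. If no $r_i$ equals $1$, there are $m$ intervals, and $h^{(m)}$ vanishes at no pole. If some $r_i$ equals $1$, there are $m-1$ intervals and one further simple zero, at $x=0$. In both cases there are at most $m$ zeros. \qed
\end{itemize}

\subsection{Proof of Theorem \ref{thm:sgd}}

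Write $s_t=s(p_t)$ and $r_t=D(p_t)s_t$, and denote the step by $\gamma\hat r_t$. Let $T$ be the first time at which $\|p_t-p_0\|>\rho/2$, and let $\mathcal E=\{T=\infty\}$. The bounds of Lemma \ref{lem:local}, together with $N\le\delta^{-2}$, give $\gamma\le\sigma^2/(3NB^4)\le1/(3NB^2)$.

Let $\E_t$ denote expectation given the first $t$ steps. For $t<T$ we have
\[
\E_t\hat r_t=r_t,\qquad\E_t\|\hat r_t\|^2\le NB^2\|s_t\|^2\le NB^2\|r_t\|^2/\sigma^2 .
\]
The step has length at most $\gamma NB\|s_t\|\le(\|s_0\|+B\rho)/(3B)\le\rho/2$. So \eqref{descent} applies, and it gives $\E_t\|s_{t+1}\|^2\le\|s_t\|^2-\gamma\|r_t\|^2$.

Put $X_t=\E[\|s_t\|^2\mathbf 1_{t<T}]$ and $Y_t=\E[\|r_t\|^2\mathbf 1_{t<T}]$. Then $X_{t+1}\le X_t-\gamma Y_t$ and $Y_t\ge\sigma^2X_t$. As in the proof of Theorem \ref{thm:gd}, it follows that
\[
X_t\le(1-\gamma\sigma^2)^t\|s_0\|^2,\qquad\sum_t\gamma\sqrt{Y_t}\le2\|s_0\|/\sigma .
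\]
The first bound gives the stated rate, since $\gamma\sigma^2\ge\delta^{4k+6}$.

It remains to bound $\Pr\{T<\infty\}$. Up to time $T$, the displacement $p_t-p_0$ is the sum of a drift with increments $\gamma r_t$ and a martingale with increments $\gamma(\hat r_t-r_t)$. The expected total length of the drift is at most $2\|s_0\|/\sigma$. The second moment of the martingale is at most $\gamma^2NB^2\sum_tX_t\le\|s_0\|^2/\sigma^2$. If $T<\infty$, one of the two reaches norm $\rho/4$. By the inequalities of Markov and Doob, and Lemma \ref{lem:local}(b),
\[
\Pr\{T<\infty\}\le8\,\frac{\|s_0\|}{\sigma\rho}+16\Big(\frac{\|s_0\|}{\sigma\rho}\Big)^2\le\eta .
\]
This completes the proof. \qed

\end{document}
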